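# How large can the singular set be in control problems with nondecreasing deviating arguments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularity of minimizers of
$$\int_0^1 f\big(t,u,\theta,u\circ\varphi_1,\dots,u\circ\varphi_N,u',v\big)\,dt,\qquad \theta'=v,\quad \varphi_j(t)=\psi_j(t,\theta(t)).$$
Suppose that the controls $v$ are bounded and nonnegative, that the $\psi_j$ are smooth and nondecreasing, and that $f$ is smooth, with standard growth and a positive definite Hessian in $(u',v)$. Then $u$ is locally $C^{1,1}$ outside a compact set of upper box dimension at most $1/3$. This exponent cannot be lowered, even for quadratic polynomials $f$: with three deviations affine in $\theta$, the corners of the unique minimizer can be dense in a Cantor set of any dimension in $(0,1/3)$. With sixteen polynomial deviations, the Euler-Lagrange equation can contain a singular continuous measure.

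**Mathematics Subject Classification.** 49N60, 49K21, 34K35, 28A80.

**Keywords and phrases.** Deviating arguments, optimal control, singular set, Cantor measure.

## 1. Introduction

In some control problems the state determines the time at which another unknown is evaluated. The tax model of [9] is an example. We consider the problem
$$\inf\Big\{J(u,v)=\int_0^1 f\big(t,u,\theta_v,u\circ\varphi_1,\dots,u\circ\varphi_N,u',v\big)\,dt\ :\ u\in W_0^{1,p}((0,1);\mathbb R^k),\ v\in\mathcal U_{ad}\Big\},\tag{1}$$
where $p>1$, $V=[0,M]^d$ with $M<\infty$, and
$$\mathcal U_{ad}=\Big\{v\in L^\infty((0,1);V):\int_0^1v_i\le1\ \ \forall i\Big\},\qquad \theta_v(t)=\int_0^tv,\qquad\varphi_j(t)=\psi_j(t,\theta_v(t)).\tag{2}$$
The *singular set* $\operatorname{Sing}(u)$ consists of the points of $[0,1]$ that have no neighbourhood on which $u'$ is Lipschitz.

For one deviation $\varphi_1=\theta$, Samassi and Tahraoui [11, Theorems 5.1 and 5.2] obtained an Euler-Lagrange equation of the form
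$$\frac{d}{dt}\frac{\partial f}{\partial u'}=\text{an integrable function}+\sum_i\alpha_i\delta_{t_i},\tag{3}$$
where the $t_i$ are the levels at which $\theta$ spends a positive time. They also assert their results for vector unknowns and several deviations (see their Introduction and Remarks 2.1). These theorems need information on the unknown solution. Assumption (54) of [11] requires integrability of $1/\theta'$ outside the plateaus, and the condition on the control involves $u'\circ\theta$. This suggests two questions. Do sufficiently good data guarantee (3)? How large can the singular set be?

Optimality conditions for prescribed deviations or memory are studied in [2,5], and some regularity results for these cases are in [2] and [11, Section 3]. For state-dependent delays, [8] obtains a minimum principle and Lipschitz optimal controls, assuming that the delayed time has derivative bounded below by a positive constant. This excludes plateaus. Without deviations, large singular sets are known for specially built integrands that lack standard growth [4] or smoothness [6]. Fractal optimal syntheses are known when the control has no cost [15]. We know of no earlier estimate of $\operatorname{Sing}(u)$ for (1).

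In Section 2 we prove that $\operatorname{Sing}(u)$ has upper box dimension at most $1/3$, under the monotonicity, smoothness, convexity and growth assumptions (H1)–(H3). Without deviated arguments, the same assumptions make it empty.

In Sections 3 and 4 we show that no further regularity of the data improves the exponent. For instance, for small $\varepsilon>0$ the functional
$$\int_0^1\Big[\frac{u'^2}2+\frac{\varepsilon v^2}2-v+u(\theta)+u\Big(\frac\theta{27}\Big)+u\Big(\frac{26+\theta}{27}\Big)-(4t-2)\theta\Big]dt\tag{4}$$
has a unique minimizer, provided $M$ is large enough, and its singular set is a Cantor set of dimension $\log2/\log27$. Changing the constants gives every dimension in $(0,1/3)$. A second example, with a quadratic integrand and sixteen polynomial deviations, has a Cantor measure in $u''$. Thus (3) can fail for polynomial data that are uniformly convex in $(u',v)$. The positive dimension is created by the optimization, since the critical values of a prescribed $C^\infty$ deviation have dimension zero [14].

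For a single deviation we give simpler examples with non-polynomial data, one of which attains $1/3$. We do not know whether polynomial data can attain $1/3$, or whether one deviation can give positive dimension with $C^\infty$ data. The upper bound does not cover non-monotone deviations.

We count critical values by polynomial approximation, following Yomdin [14]. The examples use the equation of a self-similar measure with a source [1,7]. Their cubic transition profile is the primitive of a Barenblatt profile [13].

## 2. Size of the singular set of problem (1)

Write $f=f(y,z)$, with $y=(t,u,\theta,\eta_1,\dots,\eta_N)$ and $z=(\xi,\lambda)$. Here $\eta_j,\xi,\lambda$ stand for $u\circ\varphi_j,u',v$. We assume the following.

**(H1)** Each $\psi_j:[0,1]^{1+d}\to[0,1]$ is $C^3$ and nondecreasing in each variable.

**(H2)** The function $f$ is $C^1$, its first derivatives in the variables other than $t$ are $C^2$, and $f_{zz}$ is positive definite everywhere.

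**(H3)** For $y$ in a bounded set and $\lambda\in V$, there are $c,C>0$ such that
$$c|\xi|^p-C\le f,\qquad |f|+|f_u|+\sum_j|f_{\eta_j}|+(1+|\xi|)|f_\xi|\le C(1+|\xi|^p).$$

Suprema and oscillations are essential ones. Let $\mathcal A$ be the set of $g\in BV(0,1)$ for which there is $C$ with the following property. For every integer $K\ge1$, one can divide $[0,1]$ into at most $CK$ intervals $I$ and find affine functions $\ell_I$ with
$$|I|\,\|g-\ell_I\|_{L^\infty(I)}\le CK^{-3}.\tag{5}$$
For vector functions this is understood componentwise.

Inequality (5) survives refinement of the partition. Given finitely many $BV$ functions, we can add $O(K)$ division points so that all intervals have length at most $1/K$ and each function oscillates by at most $1/K$ on each interval. Hence $\mathcal A$ is a vector space containing the primitives of $BV$ functions. It is also stable under products, because on such an interval $g_1g_2=c_1g_2+c_2g_1-c_1c_2+O(K^{-2})$, where $c_i$ is the mean of $g_i$.

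**Lemma 2.1.** *Let $\varphi:[0,1]\to[0,1]$ be Lipschitz and nondecreasing, with $\varphi'\in BV$. Let $g\in BV$, and set*
$$Q(x)=\int_{\{\varphi\le x\}}g\,dt,\qquad \operatorname{Crit}\varphi=\{0,1\}\cup\{t\in(0,1):\min(\varphi'(t-),\varphi'(t+))=0\}.$$

*(i) $Q\in\mathcal A$.*

*(ii) The set $\varphi(\operatorname{Crit}\varphi)$ is compact, and $Q$ is locally Lipschitz outside it.*

*(iii) If $\varphi'\in\mathcal A$, this set can be covered by $O(K)$ intervals of length $O(K^{-3})$, for every $K$.*

*Proof.* (i) Clearly $Q\in BV$. Divide $[0,1]$ into $O(K)$ intervals $E$ of length at most $1/K$ on which $\varphi'$ and $g$ oscillate by at most $1/K$. The nondegenerate images $I=\varphi(E)$ partition $[0,1]$, together with at most two intervals where $Q$ is constant.

Let $E=[t_0,t_1]$ and let $x$ be interior to $I$. Then $\{\varphi\le x\}=[0,s]$ with $s\in E$, and
$$\Big|x-\varphi(t_0)-\frac{|I|}{|E|}(s-t_0)\Big|\le\frac{|E|}K.$$
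So $s$ differs from an affine function of $x$ by at most $|E|^2/(K|I|)\le K^{-3}/|I|$. Moreover $Q(x)=\int_0^sg$ is within $K^{-2}$ of an affine function of $s$ with bounded slope. Since $|I|=O(1/K)$, we obtain (5).

(ii) The function $\min(\varphi'(t-),\varphi'(t+))$ is lower semicontinuous. Thus $\operatorname{Crit}\varphi$ is compact, and $\varphi'$ has a positive lower bound on the preimage of any compact interval disjoint from $\varphi(\operatorname{Crit}\varphi)$. On such an interval $Q$ is Lipschitz.

(iii) Take $I$ and $\ell_I$ as in (5) for $\varphi'$, and put $e=\|\varphi'-\ell_I\|_{L^\infty(I)}$. The critical points interior to $I$ lie in the interval $\{t\in I:|\ell_I(t)|\le e\}$. There $\varphi'\le2e$, so its image has length at most $2e|I|=O(K^{-3})$. The division points contribute $O(K)$ further values. □

We need first order conditions that do not presuppose the differentiability of $u$. They are of the usual nonsmooth type [3]. For Lipschitz $u$, let $\partial u(x)$ be the product over the components of the intervals $[\operatorname{ess\,liminf}_x u_l',\ \operatorname{ess\,limsup}_x u_l']$. Derivatives of $f$ and $\psi_j$ are evaluated along the solution, and $y(t),z(t)$ denote the arguments of $f$.

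**Proposition 2.1.** *Assume (H1)–(H3), and let $(u,v)$ solve (1). Then $u$ is Lipschitz, and $q=f_\xi$ satisfies, almost everywhere,*
$$q(x)=q_0+\int_0^xf_u\,dt+\sum_j\int_{\{\varphi_j\le x\}}f_{\eta_j}\,dt.\tag{6}$$
*There are measurable $w_j(t)\in\partial u(\varphi_j(t))$ and a Lipschitz function $P$ such that, almost everywhere,*
$$-P'=\Gamma_w:=f_\theta+\sum_j(f_{\eta_j}\cdot w_j)\nabla_\theta\psi_j,\tag{7}$$
$$\big(f_z(y(t),z(t))-(q(t),-P(t))\big)\cdot(z^*-z(t))\ge0\qquad\forall z^*\in\mathbb R^k\times V.\tag{8}$$

*Proof.* By (H3), we may differentiate $J(u+sg,v)$ at $s=0$ for $g\in C_c^\infty$. Substituting $g(\varphi_j(t))=-\int_{\varphi_j(t)}^1g'$ and using Fubini's theorem gives (6). In particular $q$ is bounded. Convexity gives
$$c|u'|^p-C\le f(y,u',v)\le f(y,0,v)+q\cdot u',$$
so $u'$ is bounded.

For $\tilde v\in\mathcal U_{ad}$ and a selection $w=(w_j)$, put
$$\Lambda(w,\tilde v)=\int_0^1\big[f_\lambda\cdot(\tilde v-v)+\Gamma_w\cdot(\theta_{\tilde v}-\theta_v)\big]dt.$$
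Consider the controls $v+s(\tilde v-v)$ as $s\downarrow0$. The difference quotients of the integrand of $J$ are uniformly bounded, and all cluster points of difference quotients of $u$ at $x$ lie in $\partial u(x)$. Fatou's lemma therefore gives $\max_w\Lambda(w,\tilde v)\ge0$. A measurable maximizing $w$ is obtained by choosing endpoints of the intervals according to the signs of their coefficients.

The selections form a convex weakly compact subset of $L^2$, the set $\mathcal U_{ad}$ is convex, and $\Lambda$ is affine and continuous in each variable. By the minimax theorem [12], $\max_w\inf_{\tilde v}\Lambda=\inf_{\tilde v}\max_w\Lambda\ge0$. So, for one selection $w$, the control $v$ minimizes
$$\tilde v\mapsto\int_0^1\Big(f_\lambda+\int_t^1\Gamma_w\Big)\cdot\tilde v\,dt$$
on $\mathcal U_{ad}$. The $d$ constraints $\int\tilde v_i\le1$ are strict at $\tilde v=0$, so they have a Lagrange multiplier $\mu\in\mathbb R^d$. With $P=\mu+\int_t^1\Gamma_w$, the value $v(t)$ minimizes $(f_\lambda+P)\cdot\lambda$ on $V$ for almost every $t$. This is (8). □

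**Theorem 2.1.** *Assume (H1)–(H3), and let $(u,v)$ solve (1). Then $u',v\in BV$. There is $C$ such that, for every $\delta\in(0,1)$, the set $\operatorname{Sing}(u)$ is covered by at most $C\delta^{-1/3}$ intervals of length $\delta$.*

*Proof.* **First step: bounded variation.** The function $y$ is Lipschitz, $z$ is bounded, and $f$ is uniformly convex in $z$ on compact sets. Test (8) at time $t$ with $z(s)$ and at time $s$ with $z(t)$, and add. Outside a null set,
$$|z(t)-z(s)|\le C\big(|t-s|+|q(t)-q(s)|\big).\tag{9}$$
Hence $z\in BV$, and so $f_u,f_{\eta_j},\varphi_j'\in BV$. Since $\varphi_j$ is monotone, $(u\circ\varphi_j)'=(u'\circ\varphi_j)\varphi_j'$ is also in $BV$. Thus $y'\in BV$. Lemma 2.1, (6) and (9) give
$$q\in\mathcal A,\qquad\operatorname{Sing}(u)\subset\bigcup_j\varphi_j(\operatorname{Crit}\varphi_j).\tag{10}$$

**Second step: the adjoint state.** Fix $K$. Choose $O(K)$ points $x_l$, including $0$ and $1$, between which $u'$ oscillates by at most $1/K$. Then divide $[0,1]$ into $O(K)$ open intervals $I$ of length at most $1/K$ such that:

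- (5) holds for $q$;
- $z$ and $y'$ oscillate by at most $1/K$ on $I$;
- the endpoints of all the intervals $\varphi_j^{-1}(x_l)$ are division points.

Call $i$ *active* on $I$ if $v_i$ is not almost everywhere zero there. We claim that $P_i'$ then oscillates by $O(1/K)$ on $I$.

This is true of $f_\theta$, $f_{\eta_j}$ and $\nabla_\theta\psi_j$. If $\varphi_j(I)$ contains no $x_l$, it is true of $w_j$ as well. Otherwise $\varphi_j$ is constant on $I$, so
$$0=\partial_t\psi_j+\sum_{i'}\partial_{\theta_{i'}}\psi_j\,v_{i'}.$$
All terms are nonnegative. As $i$ is active, $\partial_{\theta_i}\psi_j$ vanishes somewhere on $I$, and is therefore $O(1/K)$ throughout $I$. In both cases the $j$-th term of (7) has the required oscillation in its $i$-th component. The claim follows, and $P_i$ is affine on $I$ up to $O(K^{-2})$.

**Third step: $z\in\mathcal A$.** Let $F$ be the face of $\mathbb R^k\times V$ on which $\lambda_i=0$ for all inactive $i$. For $t\in I$ and $z^*\in F$, the inactive components of $P$ do not appear in (8). Expand $f_z$ at a point $(y(t_0),z(t_0))$ with $t_0\in I$, and let $H$ be the value of $f_{zz}$ there. The Taylor remainder is $O(K^{-2})$, and $y$ is affine up to $O(K^{-2})$. We obtain
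$$\big(Hz(t)-\ell(t)-r(t)\big)\cdot(z^*-z(t))\ge0\qquad\forall z^*\in F,\tag{11}$$
with $\ell$ affine and $|I|\,\|r\|_{L^\infty(I)}=O(K^{-3})$.

Let $\tilde z(t)$ minimize $\frac12Hz^*\cdot z^*-\ell(t)\cdot z^*$ on $F$. It is characterized by (11) with $r=0$, so $|z-\tilde z|\le C|r|$. If $\tilde z(s)$ and $\tilde z(t)$ lie in the same relatively open face of $F$, the normal cones at these points coincide. Their affine interpolation then solves the problem at all intermediate times. Thus $\tilde z$ is piecewise affine with at most $3^d$ pieces, and $z\in\mathcal A$.

Finally, the coefficients in $\varphi_j'=\partial_t\psi_j+\nabla_\theta\psi_j\cdot v$ are primitives of $BV$ functions. Hence $\varphi_j'\in\mathcal A$. Apply (10) and Lemma 2.1(iii) with $K=\lceil\delta^{-1/3}\rceil$. □

**Remark 2.1.** The theorem also applies to a bounded optimal control when $V=[0,\infty)^d$, since such a control solves (1) for large $M$.

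## 3. Equivalent problem for distribution functions

Now let $k=d=1$ and $p=2$. For $\varepsilon,\kappa>0$ and real $c_j$, consider
$$J(u,v)=\int_0^1\Big[\frac{u'^2}2+\frac{\varepsilon v^2}2-v+\sum_jc_j\,u(\varphi_j)-\kappa(2t-1)\theta_v\Big]dt.\tag{12}$$
The integrand satisfies (H2) and (H3). We minimize over $W_0^{1,2}\times\mathcal U$, where
$$\mathcal U=\{v\in L^2(0,1):0\le\theta_v\le1\}.$$
No sign or bound is imposed on $v$. The optimal control $\bar v$ will be nonnegative and Lipschitz, so the minimizer is also the unique solution of (1) for every $M\ge\max\bar v$.

Norms and scalar products are those of $L^2(0,1)$. We write $[g]=\int_0^1g$, and *odd* means odd about $1/2$. For measurable $\varphi:[0,1]\to[0,1]$, set
$$m_\varphi(x)=|\{\varphi\le x\}|-\tfrac12.$$
Then
$$\int_0^1g(\varphi)\,dt=-\langle g',m_\varphi\rangle\qquad\forall g\in W_0^{1,2},\tag{13}$$
$$D(\varphi):=\tfrac14-\|m_\varphi\|^2-\int_0^1(2t-1)\varphi\,dt\ge0,\tag{14}$$
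and $D(\varphi)=0$ if $\varphi$ is nondecreasing. Identity (13) is Fubini's theorem. For (14), integrate in $x$ the inequality $\int_{\{\varphi>x\}}(2t-1)\,dt\le\frac14-m_\varphi(x)^2$. It is an equality when $\{\varphi>x\}$ is an interval ending at $1$.

Fix $b\in(0,1/8)$. Let $S_1(x)=bx$ and $S_2(x)=1-b+bx$, and let $\mathcal C_b$ be the Cantor set they generate. Its Hausdorff and box dimensions equal $\log2/\log(1/b)$. It has $2^n$ gaps of generation $n\ge0$, each of length $h_n=(1-2b)b^n$.

The cubic $\Pi(s)=\frac12+\frac32s-2s^3$ maps $[-\frac12,\frac12]$ increasingly onto $[0,1]$, with $\Pi'(\pm\frac12)=0$ and $\Pi''(s)=-12s$. Define
$$\zeta_n(x)=\Pi^{-1}\big((x-x_0)/h_n\big)$$
on each gap $(x_0,x_0+h_n)$ of generation $n$, and $\zeta_n=0$ elsewhere. Put $\chi=\frac12(\mathbf 1_{(1-b,1)}-\mathbf 1_{(0,b)})$.

Define the operator $S$ by $(Sg)\circ S_i=g$ for $i=1,2$, and $Sg=0$ on $(b,1-b)$. It preserves oddness, and $S^*g=b(g\circ S_1+g\circ S_2)$. Consequently
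$$S^*S=2b,\qquad S\zeta_n=\zeta_{n+1},\qquad S^*\zeta_0=S^*\chi=0.\tag{15}$$
In particular $\|S\|<1$. Directly from the definitions,
$$m_{S_1\circ\varphi}+m_{S_2\circ\varphi}=Sm_\varphi+\chi.\tag{16}$$

Let $F_{1/2}$ be the Cantor function of $\mathcal C_b$ minus $\frac12$. For $0<a<\frac12$, put $\gamma_a=\frac{a(1-2a)}{2(1-a)}$. Let $F_a$ be the odd pure jump function that jumps by $\gamma_aa^n$ at both ends of each gap of generation $n$. Then $F_a(1-)=\frac a{2(1-a)}$, and
$$(1-aS)F_a=a\chi\qquad(0<a\le\tfrac12).\tag{17}$$
For $a=\frac12$ this is the self-similarity of the Cantor function. For $a<\frac12$ it follows by comparing jumps, since $SF_a+\chi$ jumps by $\frac12-F_a(1-)=\gamma_a/a$ at $b$ and at $1-b$.

**Lemma 3.1.** *Let $0<a<\frac12$ and $0<\alpha\le1$. Suppose that*
$$0<L_n<2\alpha\gamma_aa^n\quad(n\ge0),\qquad\sup_nh_n/L_n^2<\infty.\tag{18}$$
*Then there is a Lipschitz control $\bar v\ge0$ whose state $\bar\theta$ satisfies $\bar\theta(1)=1$ and*
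$$m_{\bar\theta}=\bar m:=\alpha F_a+(1-\alpha)F_{1/2}+\sum_nL_n\zeta_n.\tag{19}$$
*Moreover $\bar v=\Phi(\bar\theta)$, where $\Phi=h_n\Pi'(\zeta_n)/L_n$ on the gaps of generation $n$ and $\Phi=0$ on $\mathcal C_b$. The function $e=\Phi^2/2$ is Lipschitz, vanishes at $0$ and $1$, and satisfies*
$$e'=-12\sum_nh_nL_n^{-2}\zeta_n.\tag{20}$$

*Proof.* The series (19) converges in $BV$. The derivative of $\bar m$ consists of a positive density on each gap, atoms $\alpha\gamma_aa^n-L_n/2>0$ at the ends of the gaps of generation $n$, and $(1-\alpha)\,dF_{1/2}$. Also, $\bar m$ is odd and $\bar m(1-)<\frac12$. Adding equal atoms at $0$ and $1$ gives a probability measure with support $[0,1]$. Its quantile function $\bar\theta$ is continuous, nondecreasing from $0$ to $1$, and satisfies $m_{\bar\theta}=\bar m$.

On a gap $(x_0,x_0+h_n)$ we have $\bar m+\frac12=t_0+L_n\zeta_n$ for some constant $t_0$. Hence
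$$\bar\theta(t)=x_0+h_n\Pi\big((t-t_0)/L_n\big)\qquad\text{for }|t-t_0|\le L_n/2.$$
These arcs account for the whole increment of $\bar\theta$, because the gaps have total length $1$. So $\bar\theta$ is absolutely continuous and $\bar\theta'=\Phi(\bar\theta)$. On each arc,
$$e'(\bar\theta)=\bar\theta''=-12h_nL_n^{-2}\zeta_n(\bar\theta),$$
which is uniformly bounded by (18). Since $\bar v$ vanishes at the ends of the arcs and outside them, and $e$ vanishes at the ends of the gaps and outside them, both are Lipschitz. □

**Proposition 3.1.** *Keep the notation of Lemma 3.1. Let $W,R$ be bounded operators on $L^2$, with $R$ injective, and let $\tau\in L^2$. Assume that:*

*(i) $\sum_jc_jm_{\varphi_j}=Wm_{\theta_v}+\tau$ for every $v\in\mathcal U$;*

*(ii) $W^*W+R^*R=2\kappa$;*

*(iii) $W\bar m+\tau$ is odd, and $\varepsilon\Phi\le1$;*

*(iv) $R^*R\bar m-W^*\tau=-\varepsilon e'$.*

*Then (12) has the unique minimizer $(\bar u,\bar v)$ in $W_0^{1,2}\times\mathcal U$, where $\bar u'=W\bar m+\tau$.*

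*Proof.* Write $\theta=\theta_v$, $m=m_\theta$ and $G=Wm+\tau$. Since $[u']=0$, (13) gives
$$\int_0^1\Big[\frac{u'^2}2+\sum_jc_ju(\varphi_j)\Big]dt=\tfrac12\|u'-G+[G]\|^2+\tfrac12[G]^2-\tfrac12\|G\|^2.\tag{21}$$
Next, $v^2/2=(v-\Phi(\theta))^2/2+\Phi(\theta)v-e(\theta)$. Applying (13) to $e$, we get
$$\int_0^1\Big[\frac{\varepsilon v^2}2-v\Big]dt=\frac\varepsilon2\|v-\Phi(\theta)\|^2-\int_0^{\theta(1)}(1-\varepsilon\Phi)\,dx+\varepsilon\langle e',m\rangle.$$
By (14), the last term of (12) contributes $\kappa\|m\|^2+\kappa D(\theta)-\kappa/4$.

The quadratic functional
$$m\mapsto\kappa\|m\|^2-\tfrac12\|Wm+\tau\|^2+\varepsilon\langle e',m\rangle$$
has Hessian $R^*R$ by (ii), and is stationary at $\bar m$ by (iv). By (iii), $[W\bar m+\tau]=0$, so $\bar u\in W_0^{1,2}$. Adding the three contributions gives the identity
$$\begin{aligned}J(u,v)-J(\bar u,\bar v)={}&\tfrac12\|u'-G+[G]\|^2+\tfrac12[G]^2+\tfrac12\|R(m-\bar m)\|^2\\&+\frac\varepsilon2\|v-\Phi(\theta)\|^2+\int_{\theta(1)}^1(1-\varepsilon\Phi)\,dx+\kappa D(\theta).\end{aligned}$$
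Every term is nonnegative. If the sum vanishes, then $v=\Phi(\theta)\ge0$ and $m=\bar m$. A continuous nondecreasing function is determined by its distribution, so $\theta=\bar\theta$. The first term then gives $u=\bar u$. □

## 4. Application to the sharpness of the results

### 4.1. Problem where the corners are dense in a Cantor set

**Theorem 4.1.** *Let $0<b<1/8$ and*
$$\tfrac32(1+b)<\kappa<\tfrac12(1+b^{-1/3})(1+2b^{4/3}).\tag{22}$$
*For every sufficiently small $\varepsilon>0$, the functional*
$$\int_0^1\Big[\frac{u'^2}2+\frac{\varepsilon v^2}2-v+u(\theta_v)+u(b\theta_v)+u(1-b+b\theta_v)-\kappa(2t-1)\theta_v\Big]dt$$
*has a unique minimizer $(\bar u,\bar v)$ in $W_0^{1,2}\times\mathcal U$. The control $\bar v$ is nonnegative and Lipschitz. The function $\bar u$ has a corner at each end of each gap of $\mathcal C_b$, and $\operatorname{Sing}(\bar u)=\mathcal C_b$. In particular, every dimension in $(0,1/3)$ occurs.*

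*Proof.* **First step: reduction to a recurrence.** The function $a\mapsto\frac12+b+\frac1{2a}+ab$ is strictly decreasing on $(b^{1/3},\frac12)$, and its range is the interval (22). So this interval is nonempty, and we can choose $a\in(b^{1/3},\frac12)$ with
$$2\kappa=1+2b+1/a+2ab.$$
Take $\alpha=1$, $W=1+S$, $\tau=\chi$ and $R=a^{-1/2}(1-aS)$. The operator $R$ is invertible. Conditions (i) and (ii) of Proposition 3.1 follow from (16) and (15), and $W\bar m+\tau$ is odd. With $L_{-1}=0$, (17) gives
$$(1-aS)\bar m=a\chi+\sum_n(L_n-aL_{n-1})\zeta_n.$$
By (15) and (20), condition (iv) therefore reads
$$(L_n-aL_{n-1})-2ab(L_{n+1}-aL_n)=12a\varepsilon h_nL_n^{-2}\qquad(n\ge0).$$
Put $L_n=\delta a^n\ell_n$, $\sigma=2a^2b$ and $\rho=b/a^3<1$. The recurrence becomes
$$(\ell_n-\ell_{n-1})-\sigma(\ell_{n+1}-\ell_n)=\nu\rho^n\ell_n^{-2},\qquad\ell_{-1}=0,\tag{23}$$
where $\nu=12a\varepsilon(1-2b)\delta^{-3}$.

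**Second step: a bounded solution.** Let $B=1/((1-\rho)(1-\sigma\rho))$. The set $X$ of sequences with $\ell_0=1$ and $1\le\ell_n\le B$ is convex and compact in the product topology. On $X$ define
$$\Psi_n(\ell)=\sum_{j=0}^n\sum_{i\ge0}\sigma^i\rho^{i+j}\ell_{i+j}^{-2}.$$
Each $\Psi_n$ is continuous, and $1\le\Psi_0\le\Psi_n\le B$. Thus $\ell\mapsto(\Psi_n(\ell)/\Psi_0(\ell))_n$ maps $X$ continuously into itself. It has a fixed point $\ell$ by the Schauder–Tychonoff theorem. With $\nu=1/\Psi_0(\ell)$,
$$\ell_n-\ell_{n-1}=\nu\sum_{i\ge0}\sigma^i\rho^{n+i}\ell_{n+i}^{-2},$$
which implies (23). Neither $\ell$ nor $\nu$ depends on $\varepsilon$.

**Third step: conclusion.** Set $\delta=(12a\varepsilon(1-2b)/\nu)^{1/3}$. For small $\varepsilon$ we have $\delta B<2\gamma_a$. Also $h_n/L_n^2\le\delta^{-2}(b/a^2)^n$, so (18) holds. Finally, $\varepsilon\Phi\le3\varepsilon/(2\delta)=O(\varepsilon^{2/3})$.

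Proposition 3.1 now gives the unique minimizer, with
$$\bar u'=m_{\bar\theta}+m_{S_1\circ\bar\theta}+m_{S_2\circ\bar\theta}.$$
All three terms are nondecreasing, and the first jumps at both ends of every gap. These points are dense in $\mathcal C_b$. On a gap of generation $n$, $\bar u'$ is an affine function of $\zeta_n$, hence analytic. Therefore $\operatorname{Sing}(\bar u)=\mathcal C_b$. □

**Remark 4.1.** For $b=1/27$ the interval (22) is $(14/9,166/81)$, and $\kappa=2$ gives (4). In all these examples $\bar\theta$ rests for a positive time at every corner of $\bar u$. So $\bar u'\circ\bar\theta$ is undefined on a set of positive measure. Moreover, $1/\bar\theta'$ is not integrable on any of the cubic arcs.

### 4.2. Problem where the Euler-Lagrange equation has a Cantor part

Let $\varphi_*(t)=b+(1-2b)\Pi(t-\frac12)$. We use the following sixteen polynomial deviations, all satisfying (H1):
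$$\theta_v,\ \ S_i\circ\theta_v,\ \ S_i\circ S_j\circ\theta_v,\qquad\varphi,\ \ S_i\circ\varphi\qquad\big(i,j\in\{1,2\},\ \varphi\in\{b,\,1-b,\,\varphi_*\}\big).\tag{24}$$

**Theorem 4.2.** *Let $0<b<1/8$. For every sufficiently small $\varepsilon>0$ there are $\kappa>0$ and $c_1,\dots,c_{16}\in\mathbb R$ such that (12), with the deviations (24), has a unique minimizer $(\bar u,\bar v)$ in $W_0^{1,2}\times\mathcal U$. The control is nonnegative and Lipschitz, $\operatorname{Sing}(\bar u)=\mathcal C_b$, and the singular continuous part of $\bar u''$ is a nonzero multiple of the Cantor measure $dF_{1/2}$. In particular, no equation of the form (3) holds.*

*Proof.* **First step: the available operators.** Let $Y=\operatorname{span}\{\chi,S\chi,\zeta_0,\zeta_1\}$. Its elements are odd. By (15), $S^*$ maps $Y$ into itself and is nilpotent there. We have $2\chi=m_b+m_{1-b}$ and $\zeta_0+\chi=m_{\varphi_*}$. By (16), the elements of $Y$ and the functions $m_{\theta_v},Sm_{\theta_v},S^2m_{\theta_v}$ are thus linear combinations of the sixteen $m_{\varphi_j}$, with coefficients independent of $v$. So condition (i) of Proposition 3.1 can be met for any $\tau\in Y$ and any operator $W(S)$, where $W$ is a real polynomial of degree at most two.

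**Second step: the state.** Let $r=b^{1/3}$ and fix $a\in(r,\frac12)$. Take $\alpha=\frac12$ and $L_n=\delta r^n$ with $0<\delta<\gamma_a$. Then (18) holds. With $Z=\sum_nr^n\zeta_n$,
$$\bar m=\tfrac12F_a+\tfrac12F_{1/2}+\delta Z,\qquad e'=-12(1-2b)\delta^{-2}Z,$$
$$SZ=(Z-\zeta_0)/r,\qquad S^*Z=2brZ.$$
Together with (17), this gives, for every polynomial $Q$ of degree at most two,
$$Q(S)\bar m\in\tfrac12Q(1/a)F_a+\tfrac12Q(2)F_{1/2}+\delta Q(1/r)Z+Y.\tag{25}$$
Let $R(s)=(1-as)(1-s/2)$. The operator $R(S)$ is invertible, and $R(S)\bar m=\delta R(1/r)Z+g$ for some $g\in Y$. Both factors of $R(1/r)$ are negative and both factors of $R(2br)$ are positive. We may therefore fix $\delta>0$ by
$$\delta^3R(1/r)R(2br)=12\varepsilon(1-2b).$$
For small $\varepsilon$ we have $\delta<\gamma_a$ and $\varepsilon\Phi\le3\varepsilon/(2\delta)\le1$. By this choice of $\delta$,
$$R(S)^*R(S)\bar m=-\varepsilon e'+R(S)^*g.\tag{26}$$

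**Third step: the coefficients.** Choose $2\kappa>\max_{|s|^2=2b}|R(s)|^2$. The Fejér–Riesz theorem [10] writes a positive cosine polynomial as the squared modulus, on the circle, of a real polynomial of the same degree that does not vanish at $0$. Applied to $2\kappa-|R|^2$, it gives a real polynomial $W$ of degree at most two with $W(0)\ne0$ and
$$W(s)W(2b/s)+R(s)R(2b/s)=2\kappa\qquad(s\ne0).\tag{27}$$
Because $S^*S=2b$, the products $S^{*i}S^j$ simplify by the same rule as $(2b/s)^is^j$. So (27) implies condition (ii) for $W(S)$ and $R(S)$.

As $W(0)\ne0$, the operator $W(S)^*$ is invertible on $Y$. Choose $\tau\in Y$ with $W(S)^*\tau=R(S)^*g$. Then (26) is condition (iv). Condition (iii) holds as well, and the first step provides the $c_j$.

Proposition 3.1 gives the unique minimizer, with $\bar u'=W(S)\bar m+\tau$. The derivatives of $F_a$, of $Z$ and of the elements of $Y$ have no singular continuous part. By (25), that of $\bar u''$ is therefore $\frac12W(2)\,dF_{1/2}$. Since $R(2)=0$, (27) gives $W(2)W(b)=2\kappa$, so $W(2)\neq0$. This measure has support $\mathcal C_b$, and $\bar u'$ is analytic on each gap. □

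**Remark 4.2.** Both examples can be put in the componentwise form $u_j\circ\varphi_j$ of [11, Remarks 2.1], with $k=N$. Let $\mu=(m_{\varphi_j})_j$, let $\mu^\circ$ be the value of $[\mu]$ at $\bar v$, and put $A=\mathrm{Id}+cc^T$. In (12), replace $\frac12u'^2+\sum c_ju(\varphi_j)$ by
$$\tfrac12A^{-1}u'\cdot u'+\sum_j\Big(u_j(\varphi_j)+\big((A\mu^\circ)_j+\tfrac12-t\big)\varphi_j\Big).$$
By (13), its integral is minimized in $u$ exactly when $A^{-1}u'=\mu-[\mu]$. By (14), the minimum is, up to a constant,
$$-\tfrac12\|G\|^2+\tfrac12A([\mu]-\mu^\circ)\cdot([\mu]-\mu^\circ)+\tfrac12\sum_jD(\varphi_j).$$
The last two terms are nonnegative and vanish at $\bar v$, so the proof of Proposition 3.1 applies unchanged. One component of $A^{-1}\bar u'$ is $\bar m$. Hence the corners persist, as does the Cantor part in Theorem 4.2.

### 4.3. Problem with a single deviation

If the data need not be polynomial, the singularities can be prescribed directly.

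**Proposition 4.1.** *Let $k=d=N=1$ and $\varphi_1=\theta_v$. For each of the following properties there is a problem (1) satisfying (H1)–(H3) whose unique solution has that property:*

*(i) $\operatorname{Sing}(\bar u)$ has Hausdorff dimension $1/3$;*

*(ii) $\frac d{dt}f_\xi$ has a nonzero singular continuous part. In this case $f$ can be taken $C^\infty$.*

*Proof.* Let $v_*\ge0$ be $C^2$, with $v_*(1-t)=v_*(t)$ and $[v_*]=1$. Let $\theta_*$ be its state, let $M\ge\max v_*$, and take
$$f=\tfrac12u'^2+\tfrac12(v-v_*(t))^2+u(\theta)-(t-\tfrac12)\theta.$$
By (21) and (14), with $m=m_\theta$, we have on $W_0^{1,2}\times\mathcal U_{ad}$
$$J=\tfrac12\|u'-m+[m]\|^2+\tfrac12[m]^2+\tfrac12\|v-v_*\|^2-\tfrac18.$$
By symmetry $[m_{\theta_*}]=0$. So the unique solution is $\bar v=v_*$, $\bar u'=m_{\theta_*}$.

For (i), take a symmetric Cantor set of measure zero in $[0,1]$ whose $2^n$ gaps of generation $n$ have length $L_n$ proportional to $2^{-n}(n+1)^{-2}$. On each gap, let $v_*$ be a rescaled copy of a fixed smooth symmetric bump, positive inside the gap, with height proportional to $L_n^2/(n+1)$. The $C^2$ norms of these disjoint bumps tend to zero, so $v_*\in C^2$. Since $\bar u'=\theta_*^{-1}-\frac12$, the singular set is the image of this Cantor set under $\theta_*$. It is a symmetric Cantor set whose $2^n$ intervals of generation $n$ have length comparable to $8^{-n}(n+1)^{-7}$. Its dimension is therefore $1/3$.

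For (ii), let $v_*\in C^\infty$ vanish exactly on a nowhere dense compact set $E$ of positive measure. Then $\theta_*$ is strictly increasing, so $\bar u''$ has no atoms. Yet $\bar u''$ gives mass $|E|>0$ to the null set $\theta_*(E)$. □
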